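# Every Stone Counts: A Tight Hierarchy for Multilevel Positional Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel positional encoding (BiPE) locates a token by its segment and its offset in that segment. He et al. (2024) asked whether deeper hierarchies extrapolate better. We answer the representational form of this question for chain-of-thought reasoning, where one fixed Transformer must be correct at every length. Our models have $h$ relatively encoded levels (finite bias tables, ALiBi and RoPE), bounded absolute embeddings, locally Lipschitz layers, at most logarithmic attention scaling, and an inverse-polynomial decoding margin.

For $h\ge2$, under the best input-independent segmentation, evaluating an arithmetic expression of length $n$ modulo an odd prime takes
$$n^{1+1/(2^{h-1}-1)}$$
tokens, up to polylogarithmic factors. For $h=1$, which includes BiPE, it needs $2^{n^{\Omega(1)}}$ tokens. Each level therefore gives a gain that no fixed width or depth can replace. The upper bound is a one-layer simulation of arbitrary multitape Turing machines. Its exponent remains optimal in the worst case when the model segments its own input.

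## 1 Introduction

A long calculation has nested structure: symbols form lines, lines form steps, and steps form derivations. BiPE (He et al., 2024) exposes one layer of this structure to a Transformer. It encodes the offset inside a segment absolutely and the segment index relatively. This improves length extrapolation in language modeling, and it improves accuracy on chain-of-thought arithmetic. The paper closes with two questions. Would more levels help further? And how should one segment data that has no natural boundaries?

The theory accompanying BiPE does not settle either question. Its lower and upper bounds concern different classes of automata, and its construction gains layers as the input grows. Extrapolation requires a *single* model that works at all lengths. We ask what such a model can compute, and how many tokens it needs, when it has $h$ relatively encoded levels.

In this paper, we determine the answer for Arithmetic, the task on which He et al. tested the capacity of BiPE. For the model class of Section 3.2, the optimal token counts are as follows, up to polylogarithmic factors.

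| Relative levels | 1 (flat, BiPE) | 2 | 3 | 4 | $h\ge2$ |
|---|---|---|---|---|---|
| Tokens | at least $2^{n^{\Omega(1)}}$ | $n^2$ | $n^{4/3}$ | $n^{8/7}$ | $n^{1+1/(2^{h-1}-1)}$ |

The lower bounds use no complexity assumption. They hold for every fixed width and depth, every format of the chain of thought, and every input-independent segmentation of the prompt. The upper bounds come from a simulation of any Turing machine.

The hierarchy arises because a model that writes its own separators also chooses its own position. The hierarchical position then acts as a memory address. Reaching a distant address costs tokens, but a whole lower-level segment can be copied on arrival. Balancing these two costs leads to segment sizes that *square* from one level to the next.

This also addresses the second question. Squaring sizes give an optimal segmentation for Arithmetic. A prompt written as one line needs nearly $n^2$ tokens, however many levels the model has. Letting the model segment its input adaptively does not improve the worst-case exponent for linear-time problems.

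## 2 Related Work

### 2.1 Structured Positional Encodings

Our class combines clipped bias tables (Raffel et al., 2020), RoPE (Su et al., 2021) and ALiBi (Press et al., 2022) on the indices of nested segments. Segatron (Bai et al., 2021) uses sentence and paragraph indices. Abacus embeddings (McLeish et al., 2024) and multilevel position coupling (Cho et al., 2025) align digits through shared position indices. Our construction uses the same kind of alignment. We know of no earlier tight bounds in terms of the number of levels.

### 2.2 Chain of Thought at All Lengths

Merrill and Sabharwal (2024) simulate Turing machines in linearly many tokens, using hard attention and exact normalization. Jiang et al. (2025) obtain Turing completeness with a purpose-built relative encoding. These mechanisms lie outside our class. Hou et al. (2024) recopy the tape at every step, under a restriction on repetitions. Amiri et al. (2025) prove lower bounds on chain-of-thought length for hard attention.

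Two papers are closest to ours. Kraus et al. (2026) work in the length-generalization framework of Huang et al. (2025). They prove a $\mathsf{TC}^0$ barrier for flat encodings and overcome it with a growing vocabulary. Our vocabulary is fixed.

Li and Wang (2025) simulate a space-$S$ machine with slowdown $S^{O(1/H)}$ using $H$ heads in total. Their encoding must be set using $S$, and they ask for one that adapts to an unknown space bound. Ours does, and its exponent falls exponentially in the number of heads. We do not retain their $O(S)$ context window.

Several proof ideas are classical. Buffered stacks follow Hennie and Stearns (1966), Hühne (1993), and Li and Wang. Doubly exponential block sizes appear in block-transfer memory (Aggarwal et al., 1987). The lower bound draws on crossing sequences (Hennie, 1965), arbitrary balanced partitions (Lipton and Sedgewick, 1981), communication arguments for attention (Sanford et al., 2023), and polynomial approximation of softmax (Alman and Song, 2023). The main new tool is a bisection of the generated text that treats all levels at once (Lemma A.5).

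## 3 Method

### 3.1 Nested Segments of a Text

Fix $h\ge1$ and put $d=h-1$. Each token of a finite vocabulary has a *level* in $\{0,\dots,h\}$. Position $t$ of a text $z_1z_2\cdots$ has an *address*
$$a(t)=(a_0(t),\dots,a_h(t)),\qquad a(1)=0.$$
If $z_t$ has level $j$, then $a(t+1)$ is obtained by increasing $a_j$ by one and resetting $a_0,\dots,a_{j-1}$ to zero. A *$j$-segment* is a maximal stretch of positions sharing $a_{j+1},\dots,a_h$.

### 3.2 Multilevel Positional Encoding

An *$h$-level Transformer* is a causal Transformer of the following form. Its vocabulary, width, depth and real weights do not depend on the input length.

**Absolute encoding.** The initial vector at position $t$ is $\mathbf x_t=\mathrm{emb}(z_t)+\pi(t,a(t))$, where $\pi$ is any bounded function.

**Relative encoding.** A head gives position $u\le t$ the score
$$\sigma_t\langle R_t\,\mathsf q(\mathbf x_t),\,R_u\,\mathsf k(\mathbf x_u)\rangle+\psi(t,u),$$
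where
$$\psi(t,u)=b\big(\mathbf 1_{u=t},[\Delta_1]_K,\dots,[\Delta_h]_K\big)-r_0(t-u)-\sum_{j=1}^h r_j|\Delta_j|.$$
Here $\Delta_j=a_j(t)-a_j(u)$, and $[\cdot]_K$ clips to $[-K,K]$ for a fixed $K$. The table $b$ takes values in $\mathbb R\cup\{-\infty\}$, as in the proof of He et al. The $r_j$ are ALiBi slopes. The orthogonal matrix $R_t$ is any function of $(t,a(t))$, which covers RoPE at every level. The scale $\sigma_t$ depends only on $t$, and $|\sigma_t|=O(\log(t+1))$.

**Layers.** A head outputs the exact softmax average of the values $\mathsf v(\mathbf x_u)$, or zero if every score is $-\infty$. Each layer updates $\mathbf x_t$ as a function of $\mathbf x_t$ and its head outputs. These updates, the maps $\mathsf q,\mathsf k,\mathsf v$, and the final map to logits are locally Lipschitz. This covers residual connections, ReLU and GeLU networks, and layer normalization with positive $\epsilon$.

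**Discussion.** BiPE with bounded embeddings has $h=1$. So do flat encodings, where every token has level one. Comparing offsets across different lines requires a second relative level.

### 3.3 Theoretical Analysis

**Solving a problem.** Decoding is greedy. A model *solves a problem in $T(n)$ tokens* if, on every valid input of length $n$, it stops with a token showing the answer, and the whole text has length at most $T(n)$. We require a *margin*: for a constant $\kappa$, whenever a token is generated from position $t$, its logit leads by at least $(t+1)^{-\kappa}$.

**Input modes.** In *prompted mode*, the text starts with tokens $(w_1,\ell_1),\dots,(w_n,\ell_n)$, where $w$ is the input and $\ell_i$ is the token's level. The *segmentation* $(\ell_i)$ may depend on $n$, but not otherwise on $w$.

In *streaming mode*, the text starts with a fixed token. Certain tokens are requests, and each request is followed by the next input symbol or an end marker. The model can thus reason and place separators between input symbols.

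**Arithmetic.** Fix an odd prime $p$. The input is a well-formed expression in elements of $\mathbb Z_p$, binary arithmetic operators and brackets. The answer is its value (Feng et al., 2023). Such expressions have odd length.

For $h\ge2$, put
$$\alpha_h=\frac1{2^{h-1}-1}.$$
A tilde hides polylogarithmic factors. Hidden constants, including the powers of logarithms, may depend on the model.

**Theorem 3.1 (Lower bound for Arithmetic).** *Suppose an $h$-level Transformer solves Arithmetic in $T(n)$ tokens in prompted mode, under any segmentation. For large odd $n$, we have $T(n)\ge2^{n^{\Omega(1)}}$ if $h=1$, and $T(n)=\tilde\Omega(n^{1+\alpha_h})$ if $h\ge2$.*

**The squaring segmentation.** Let $h\ge2$, and make each input symbol its own $0$-segment. Put $\beta_k=\lceil k^{1/2^{d-1}}\rceil$. Inside the $k$-th $(d-1)$-segment, every $j$-segment with $1\le j\le d-1$ consists of $\beta_k^{2^{j-1}}$ segments of the level below. Stop after $n$ symbols and give the last one level $h$.

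Apart from its endpoint, this segmentation does not depend on $n$. For $h=2$ it is a single line. For $h=3$, line $k$ holds $\lceil\sqrt k\rceil$ symbols.

**Theorem 3.2 (Upper bound for Turing machines).** *Let $h\ge2$. Suppose a multitape Turing machine solves a problem with finitely many possible answers in time $N(n)\ge n$ and space $S(n)\ge n$. Then an $h$-level Transformer solves it in*
$$O\big(N(n)\,S(n)^{\alpha_h}\big)$$
*tokens. This holds in streaming mode, and in prompted mode with the squaring segmentation. The Transformer has one attention layer, $2h-1$ heads, a ReLU network and margin one. Its only positional features are tables with $K=2$ and a slope $r_0$.*

Arithmetic can be evaluated in linear time with a stack, so the two bounds meet.

**Corollary 3.3 (Tight hierarchy).** *For each $h\ge2$, the token complexity of Arithmetic for $h$-level Transformers in prompted mode is $\tilde\Theta(n^{1+\alpha_h})$. One layer with $h+1$ levels uses polynomially fewer tokens than any fixed Transformer with $h$ levels.*

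**Theorem 3.4 (Segmentation choices).** *Let $h\ge2$.*

*(a) If the prompt is a single line, meaning $\ell_i=1$ for all $i<n$, every $h$-level Transformer needs $\tilde\Omega(n^2)$ tokens for Arithmetic.*

*(b) There is a linear-time problem for which every $h$-level Transformer needs $\tilde\Omega(n^{1+\alpha_h})$ tokens in streaming mode.*

The proofs are in Appendix A. The lower bounds apply to any model in the class, however it was trained.

The construction also extrapolates from finite data in the following sense. Its next token is read from a finite table, indexed by the current token and the $2h-1$ retrieved tokens. Every entry that is ever used is therefore used on some input of length at most a constant $n_0$. With retrieval fixed, any table that reproduces those runs reproduces all runs. We give no bound on $n_0$ and make no claim about gradient descent.

## 4 Conclusion and Future Directions

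For the Transformers studied here, the number of relative levels determines the exponent of reasoning length on Arithmetic. The second level makes polynomial length possible, and each further level more than halves the excess over linear.

The results are asymptotic, and we report no experiments. The hidden logarithmic powers grow with the width, so measuring the gaps at practical lengths is a natural next step. It also remains open whether training discovers the block-copying strategy, and what the exponent of Arithmetic is in streaming mode.

## References

- Aggarwal, A., Chandra, A., Snir, M. Hierarchical memory with block transfer. FOCS, 1987.
- Alman, J., Song, Z. Fast attention requires bounded entries. NeurIPS, 2023.
- Amiri, A., Huang, X., Rofin, M., Hahn, M. Lower bounds for chain-of-thought reasoning in hard-attention transformers. ICML, 2025.
- Bai, H., et al. Segatron: Segment-aware transformer for language modeling and understanding. AAAI, 2021.
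- Cho, H., Cha, J., Bhojanapalli, S., Yun, C. Arithmetic transformers can length-generalize in both operand length and count. ICLR, 2025.
- Feng, G., et al. Towards revealing the mystery behind chain of thought. NeurIPS, 2023.
- He, Z., et al. Two stones hit one bird: Bilevel positional encoding for better length extrapolation. ICML, 2024.
- Hennie, F. One-tape, off-line Turing machine computations. Information and Control, 1965.
- Hennie, F., Stearns, R. Two-tape simulation of multitape Turing machines. JACM, 1966.
- Hou, K., et al. Universal length generalization with Turing programs. arXiv:2407.03310, 2024.
- Huang, X., et al. A formal framework for understanding length generalization in transformers. ICLR, 2025.
- Hühne, M. On the power of several queues. Theoretical Computer Science, 1993.
- Jiang, H., Hahn, M., Zetzsche, G., Lin, A. W. Softmax transformers are Turing-complete. arXiv:2511.20038, 2025.
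- Kraus, O., Sarrof, Y., Yao, Y., Koller, A., Hahn, M. Barriers to universal reasoning with transformers (and how to overcome them). arXiv:2604.25800, 2026.
- Kushilevitz, E., Nisan, N. *Communication Complexity*. Cambridge University Press, 1997.
- Li, Q., Wang, Y. Efficient Turing machine simulation with transformers. arXiv:2512.00003, 2025.
- Lipton, R., Sedgewick, R. Lower bounds for VLSI. STOC, 1981.
- McLeish, S., et al. Transformers can do arithmetic with the right embeddings. NeurIPS, 2024.
- Merrill, W., Sabharwal, A. The expressive power of transformers with chain of thought. ICLR, 2024.
- Press, O., Smith, N., Lewis, M. Train short, test long. ICLR, 2022.
- Raffel, C., et al. Exploring the limits of transfer learning with a unified text-to-text transformer. JMLR, 2020.
- Sanford, C., Hsu, D., Telgarsky, M. Representational strengths and limitations of transformers. NeurIPS, 2023.
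- Su, J., et al. RoFormer: Enhanced transformer with rotary position embedding. arXiv:2104.09864, 2021.

## A Proofs

Both bounds use the same numbers. For an integer $\beta\ge1$, put
$$B_j=\beta^{2^{j-1}},\qquad V_j=B_1\cdots B_j=\beta^{2^j-1},\qquad V_0=1.$$
Their key property is $B_j=\beta V_{j-1}$.

### A.1 Technical Lemmas

The first two lemmas let us replace a set of attention keys by a short message.

**Lemma A.1 (Sketch).** *Fix a constant $A$ and the dimensions. Consider at most $T$ triples $(o_u,k_u,v_u)$ with $\|k_u\|,\|v_u\|\le A$ and $o_u\in[-AT,AT]\cup\{-\infty\}$. There is a message of $(\log T)^{O(1)}$ bits that, for every $q$ with $\|q\|\le A\log T$, determines both*
$$Z(q)=\sum_u e^{o_u+\langle q,k_u\rangle}\qquad\text{and}\qquad\sum_u e^{o_u+\langle q,k_u\rangle}v_u$$
*to within $T^{-A}Z(q)$.*

*Proof.* Let $W=\sum_u e^{o_u}$. If $W=0$, the message says so. Otherwise put $\mu_u=e^{o_u}/W$. Since $|\langle q,k_u\rangle|\le A^2\log T$, we have $Z(q)/W\ge T^{-A^2}$. It therefore suffices to approximate $\log W$ and $\sum_u\mu_ue^{\langle q,k_u\rangle}(1,v_u)$ to a sufficiently small inverse power of $T$. The first number is $O(T)$ in magnitude, so it takes $O(\log T)$ bits.

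On this range, a Taylor polynomial of degree $D=O(\log T)$ approximates the exponential to any prescribed inverse power of $T$. It replaces the second quantity by
$$\sum_{|\nu|\le D}\frac{q^\nu}{\nu!}\,\sum_u\mu_uk_u^\nu\,(1,v_u),$$
where $\nu$ ranges over multi-indices. There are $D^{O(1)}$ inner sums. Each is independent of $q$ and has magnitude $T^{O(1)}$. Also $\sum_\nu|q^\nu|/\nu!\le e^{\|q\|_1}=T^{O(1)}$. Sending each inner sum with $O(\log T)$ bits suffices. ∎

**Lemma A.2 (Stability).** *Evaluate a fixed $h$-level Transformer on a fixed text of length at most $T$, adding an error of norm at most $\eta\le1$ to every head output. The logits change by at most $\eta(\log T)^{O(1)}$.*

*Proof.* By induction on the layers, both exact and perturbed vectors lie in bounded sets independent of $T$. All the model's maps are Lipschitz on those sets.

Suppose the inputs to a layer differ by at most $\delta$ at every position. Then the finite scores differ by $O(\delta\log T)$, and the masks agree. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. The outputs of the layer thus differ by $O(\delta\log T+\eta)$. Iterate over the fixed number of layers. ∎

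In a deterministic two-party protocol, the inputs producing a given transcript form a rectangle. We use this together with a standard bound on inner products (see Kushilevitz and Nisan, 1997).

**Lemma A.3 (Inner product).** *For each prime $p$ there is $\gamma<1$ such that every rectangle in $\{0,1\}^k\times\{0,1\}^k$ on which $\langle y,y'\rangle\bmod p$ is constant has density at most $\gamma^k$.*

*Proof.* The matrix $G=\begin{pmatrix}1&1\\1&e^{2\pi i/p}\end{pmatrix}$ has rank two and Frobenius norm $2$, so $\|G\|<2$. Such a rectangle $Y\times Y'$ satisfies
$$|Y||Y'|=|\mathbf 1_Y^\top G^{\otimes k}\mathbf 1_{Y'}|\le\|G\|^k\sqrt{|Y||Y'|}.$$
Take $\gamma=\|G\|^2/4$. ∎

**Cutting a text.** For texts of length at most $T$, take $\beta=\lceil T^{1/2^d}\rceil$. A *cut* consists of a time $\tau\in\{0,\dots,T\}$ and intervals
$$I_j=[k_jB_j,(k_j+1)B_j),\qquad 1\le j\le d,\quad k_j\in\{0,\dots,T\}.$$
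It assigns each position $t$ an *owner*. Find the least $j\in\{1,\dots,d\}$ with $a_j(t)\notin I_j$. Alice owns $t$ if $a_j(t)$ lies to the left of $I_j$, and Bob owns it otherwise. If there is no such $j$, Alice owns $t$ exactly when $t\le\tau$.

**Lemma A.4 (Balance).** *For any set $P$ of positions of even size, some cut gives each player half of $P$. It can be chosen from these positions and their addresses alone.*

*Proof.* Choose the intervals in order, keeping each player's share at most $|P|/2$. At stage $j$, suppose Alice has $m$ positions and $U\subseteq P$ is unassigned. Take the least $k_j\ge0$ with
$$m+\#\{u\in U:a_j(u)<(k_j+1)B_j\}\ge|P|/2.$$
This exists because Bob has at most half. The inequality keeps Bob's new share at most half. Minimality does the same for Alice, who gains nothing if $k_j=0$. After stage $d$, choose $\tau$ to complete Alice's half. ∎

**Lemma A.5 (Bisection).** *Fix an $h$-level Transformer and a margin exponent $\kappa$, and let $T$ be large. For every cut there is a deterministic protocol using $\tilde O(T^{1-2^{-d}})$ bits with the following property. On any run of length at most $T$ that obeys the margin, if each player knows the input symbols at the positions they own, both learn the answer. Ownership changes $O(T^{1-2^{-d}})$ times along the run.*

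*Proof sketch.* Every interaction between the players involves one of a small number of groups of positions. When a group supplies the keys, its owner sends a sketch of it once. When it supplies the queries, its owner requests a sketch once.

*Proof.* **Groups.** The interval $I_j$ divides coordinate $j$ into left, middle and right *zones*. Call a position *$j$-inner* if $a_i\in I_i$ for all $1\le i<j$. Two positions with different owners satisfy exactly one of the following:

- For a unique $j\le d$, both are $j$-inner and their $j$-th coordinates lie in different zones.
- Both are $h$-inner, and they lie on opposite sides of $\tau$.

Indeed, if they shared a non-middle zone before their zones first differed, they would have the same owner.

For $j\le d$, a *$j$-group* consists of the $j$-inner positions of one $j$-segment that have given values of $a_1,\dots,a_{j-1}$ and lie in a given zone of coordinate $j$ whose left endpoint $c$ is positive. We count only nonempty groups. A position is *across from* this group if it is $j$-inner and has $a_j<c$.

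An *$h$-group* consists of the $h$-inner positions $u\le\tau$ with given $a_1,\dots,a_d$. For it, put $c=a_h(\tau)$. A position is across from it if it is $h$-inner and later than $\tau$.

A group's *name* lists $j$, $c$, and the common values of $a_i$ for $i\notin\{0,j\}$. It takes $O(\log T)$ bits. The dichotomy above gives the first of two facts.

> **(F1)** If two positions have different owners, exactly one group contains one of them and has the other across from it.

Inside a $j$-segment, $a_j$ starts at zero, never decreases, and rises in unit steps. This gives the second fact, which is immediate for $h$-groups.

> **(F2)** No position across from a group lies between two of its members. If $j\le d$, a later position across from a $j$-group comes after that group's $j$-segment has ended.

Call a $j$-segment *long* if $a_j$ reaches $B_j$ in it. There are at most $T/B_j$ long $j$-segments. For $j\le d$, every $j$-group lies in one of them, because $c\ge B_j$. The number of groups is therefore at most
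$$\sum_{j=1}^d\frac{2V_{j-1}T}{B_j}+V_d=\frac{2dT}{\beta}+\beta^{2^d-1}=O(T^{1-2^{-d}}).\tag{1}$$
By (F1) and (F2), each change of owner occurs next to the first or last member of some group. This proves the last assertion of the lemma.

**Digests.** Fix a $j$-group $g$, where $j\le h$, and put $\delta(t)=|a_j(t)-c|$. Suppose the key position $u$ lies in $g$ and the query position $t>u$ is across from it, or the reverse. In either case $|\Delta_j|=\delta(t)+\delta(u)$, and the case determines the sign. Hence $[\Delta_j]_K$ depends on $t$ only through $\min(\delta(t),K)$. It follows that
$$\psi(t,u)=\phi(t)+o_{\xi(t)}(u),\tag{2}$$
where $\xi$ takes $O(1)$ values:

- If the keys lie in $g$, their other coordinates are fixed. Let $\xi(t)$ record $\min(\delta(t),K)$ and the other clipped differences. The terms $r_i|\Delta_i|$ with $i\ne j$ go into $\phi$.
- If the queries lie in $g$, their other coordinates are fixed. Let $\xi(t)=\min(\delta(t),K)$. The terms $r_i|\Delta_i|$ with $i\ne j$ go into $o_\xi$.

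In both cases, $r_0(t-u)$ and $r_j|\Delta_j|$ split additively. Given the name of $g$, the owner of $t$ can compute $\phi(t)$ and $\xi(t)$. The owner of $u$ can compute each $o_\xi(u)$, which is $O(T)$ or $-\infty$.

A *digest* of a set of such key positions contains the message of Lemma A.1 for every layer, head and value of $\xi$. We take $A\ge\kappa+1$ large enough for the hypotheses of that lemma. By (2), a digest gives the set's contribution to the softmax numerator and denominator for every relevant query. The error is at most $T^{-A}$ times its contribution to the denominator. A digest has $(\log T)^{O(1)}$ bits.

**Protocol.** Positions are processed in order by their owners. Each message has a constant-size header giving its type. The owner of $t$ does the following.

1. For each $j$-group with $j\le d$ that contains $t$, and that this player has not visited before, send its name. The other player replies with a digest of all their processed positions across from it.
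2. Compute the hidden vectors at $t$, and the next token if it is generated.
3. If $t$ ends a long $j$-segment, announce $j$ and $a(t)$. Both players then send names and digests of their own parts of that segment's $j$-groups. If $t=\tau$, announce $a(t)$; Alice then sends names and digests of the $h$-groups.
4. If the run has ended, announce the answer. Otherwise, if $t+1$ has a different owner, pass control by sending $t+1$, its address, the number of input symbols consumed, and either the generated token $z_{t+1}$ or a flag that an input symbol comes next.

To justify step 2, let $u<t$ belong to the other player, and take the group $g$ from (F1). If $u\in g$, its digest was already sent in step 3, by (F2) or because $t>\tau$. If $t\in g$, then $g$ is not an $h$-group, since $u<t$. By (F2), $u$ precedes all of $g$, so the reply in step 1 covered it.

The owner of $t$ therefore uses the step-3 digests of groups that $t$ is across from, and the step-1 replies for groups containing $t$. By (F1), these cover each earlier position of the other player exactly once. Adding the owner's own positions gives each head output to within $O(T^{-\kappa-1})$. A zero denominator is detected exactly.

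By Lemma A.2, the logit errors are below half the margin for large $T$. By induction on $t$, the players generate the true text. Each group accounts for $O(1)$ names, digests and transfers of control, and there are at most $dT/\beta$ long segments. The cost now follows from (1). ∎

### A.2 Proofs of Main Theorems

#### A.2.1 Proof of Theorem 3.1

*Proof sketch.* Bisect the prompt, and then choose a bracket structure that pairs many of Alice's digits with Bob's.

*Proof.* Call position $3s+1$ *slot $s$*. Put $M=\lfloor n/24\rfloor$, and let $P$ consist of the slots $0,2,\dots,4M-2$. Their addresses do not depend on the input. With $T=T(n)$, Lemma A.4 gives a cut under which each player owns $M$ of them.

There are $M^2$ pairs of these slots with different owners. Classify each pair by its midpoint, an integer between $1$ and $4M-3$, and by the owner of its left slot. Some class has $k+1\ge M/8$ pairs. Let $m$ be its midpoint, and consider
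$$e_1+(e_2+(\cdots e_m+(0)\times f_m\cdots)\times f_2)\times f_1.$$
This expression has $6m+1\le n$ symbols. Pad it to length $n$ with copies of "$+0$". Its value is $\sum_i e_if_1\cdots f_{i-1}$.

The digits $e_i$ and $f_i$ occupy slots $i-1$ and $2m-i+1$. Our class therefore gives indices $i_0<\dots<i_k$ such that one player owns every $e_{i_j}$ and the other owns every $f_{i_j}$. Publicly set all other $e_i$ to $0$ and all other $f_i$ to $1$.

Give the two players vectors $y,y'\in\{0,1\}^k$. The first sets $e_{i_0}=0$ and $e_{i_j}=y_j$. The second chooses $f_{i_j}\in\{1,p-1\}$ so that $f_{i_0}\cdots f_{i_{j-1}}\equiv1-2y'_j$ for $1\le j\le k$. The expression then has value
$$\sum_j y_j-2\langle y,y'\rangle\pmod p.$$

The players run the protocol of Lemma A.5, and the first announces $\sum_jy_j\bmod p$. Since $p$ is odd, the transcript determines the inner product modulo $p$. By Lemma A.3 there are at least $\gamma^{-k}=2^{\Omega(n)}$ transcripts. Hence
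$$T^{1-2^{-d}}(\log T)^{O(1)}=\Omega(n).$$
For $d=0$, this gives $T\ge2^{n^{\Omega(1)}}$. For $d\ge1$, it gives the claim because $1/(1-2^{-d})=1+\alpha_h$. ∎

#### A.2.2 Proof of Theorem 3.2

*Proof sketch.* One attention layer turns addresses into rewritable memory. On this memory we implement a stack that moves data in blocks of sizes $V_j$. Two stacks simulate a tape.

*Proof.* **Module I: a machine with a cursor.** Consider a machine with a finite control, a cursor $(a_1,\dots,a_d)$, and finitely many arrays over a finite alphabet. An array of *rank* $j\in\{1,\dots,d\}$ is indexed by $\mathbb N^j$.

In one step, the machine sees the entries at $(a_1,\dots,a_j)$ and $(a_1,\dots,a_{j-1},a_j+1)$ in each rank-$j$ array. It may overwrite the first of these. It then changes state and makes a *move* of some level $\ell\in\{1,\dots,h\}$, which changes the cursor as a token of that level would. A move of level $h$ returns the cursor to the origin.

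Arrays start blank, except that in prompted mode one rank-$d$ array holds the prompt tokens at their addresses. In streaming mode, a step may request an input symbol for the next step.

A Transformer simulates each step with two tokens. The first is a *probe* of level zero: either a fixed token $\square$ or the requested input symbol. In streaming mode the start token is $\square$. The second token is a *record*, whose level is that of the move. It contains the new state, the updated entries of all arrays at the cursor, and any request or answer.

Use one-hot embeddings and values, $\mathsf q=0$, $r_0=2$, and all other slopes zero. Each table takes only the values $0$ and $-\infty$, and forbids $u=t$. One head allows all earlier positions. For each $j\le d$ and $\varepsilon\in\{0,1\}$, another head allows those with
$$a_i(u)=a_i(t)\quad(1\le i<j),\qquad a_j(u)=a_j(t)+\varepsilon.$$
These are $2h-1$ heads, and $K=2$ suffices.

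The latest allowed position has weight at least $1-e^{-2}>2/3$. Applying $y\mapsto\mathrm{ReLU}(3y-1)-\mathrm{ReLU}(3y-2)$ coordinatewise recovers its token exactly, or zero if no position is allowed.

At a probe, no head retrieves another probe, because each earlier probe is followed by a record with the same $a_1,\dots,a_h$. A retrieved record shows the current state or the current entries sought by that head. If the head retrieves a prompt token or nothing, they still have their initial values, which this outcome determines.

The next record is thus a function of $2h$ tokens. At other positions, the token to generate is $\square$. A second ReLU layer, with one unit per tuple, outputs the correct one-hot logit vector. It remains to program the machine.

**Module II: counters and blocks.** A *counter on axis $j$* with value $m$ is a rank-$j$ array marked at $(0,\dots,0,i)$ for $i<m$. Moves of level $j$ walk along this axis. Using the lookahead entry, the machine can increment, decrement, clear, copy or compare counters, or walk to $a_j=m$ or $a_j=m-1$. Each operation takes $O(1+m')$ steps, where $m'$ is the largest value involved.

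A *rank-$0$ block* is a symbol, which can be held in the finite control. A *rank-$j$ block* is a nonempty list of rank-$(j-1)$ blocks, stored in *places* $a_j=0,1,\dots$. Each symbol is tagged with the level of the move to the next symbol. The last symbol has a tag greater than $j$.

Following the tags traverses a rank-$j$ block without changing higher coordinates. The machine can therefore copy it between rank-$j$ arrays in time linear in its size. Copying to or from place $i$ of a rank-$(j+1)$ array takes $O(i+1)$ further steps.

**Module III: a stack with parameter $\beta$.** A *shelf* at level $j$ is a rank-$j$ array holding up to $B_j$ blocks of rank $j-1$, each of size $V_{j-1}$. Counters on axis $j$ store its occupancy and the number $B_j$. When a block is added, its last tag is set to $j$, or to $j+1$ if it fills the shelf. A full shelf is then a rank-$j$ block.

Level $d$ has one shelf. Each level $j<d$ has an upper and a lower shelf, and the lower one is always empty or full. From bottom to top, the stack consists of levels $d,d-1,\dots,1$, with each lower shelf preceding its upper shelf. A level-$j$ operation passes its block through a dedicated rank-$(j-1)$ array, or through the control when $j=1$. For $j<d$ the operations are as follows.

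- *Push.* If both shelves are full, push the lower one to level $j+1$ and mark it empty. Next, if the upper shelf is full, exchange the names of the shelves. Append the block to the upper shelf.
- *Pop.* If the upper shelf is empty, exchange names when the lower one is full; otherwise fill the upper shelf by popping from level $j+1$. Remove the last block of the upper shelf.

Level $d$ appends or removes directly. The recursion has constant depth, so it fits in the finite control. The stack is empty exactly when all occupancies are zero.

Charge each level-$j$ operation for its counter work, for moving its block, and for its caller's copy of that block. The charge is $O(B_j+V_{j-1})=O(\beta V_{j-1})$.

An operation calls level $j+1$ only when level $j$ holds $0$ or $2B_j$ blocks. It then leaves $B_j\pm1$ blocks there. Such calls are therefore at least $B_j$ operations apart, and the first needs more than $B_j$ pushes. Starting from an empty stack, $m$ stack operations cause at most $m/V_{j-1}$ operations at level $j$. Their total cost is $O(m\beta)$.

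**Module IV: growing the stack.** Start with $\beta=1$. Whenever an operation leaves the level-$d$ shelf full, rebuild with parameter $2\beta$. At that moment the stack holds between $V_d$ and $(2d-1)V_d$ symbols.

First compute the new values of $B_j$. Each is a fixed multiple of the old one, so this takes $O(B_j)$ counter operations on axis $j$. The total is $O(B_d^2)=O(\beta V_d)$ steps.

Then pop the contents into an empty structure with parameter $2\beta$, and from there into another to restore their order. Three sets of arrays suffice in rotation, since old data outside the occupied places is ignored. Neither transfer fills a new level-$d$ shelf, because $2d-1<2^{2^d-1}$. The transfers add $O(V_d)$ stack operations, of amortized cost $O(\beta)$ each.

Suppose the stack undergoes $m$ operations and never exceeds $S$ symbols. Each rebuild has $V_d\le\min(m,S)$. Thus $\beta\le2S^{\alpha_h}$ throughout, and the rebuilding costs form a geometric sum of size $O(mS^{\alpha_h})$. The whole sequence takes $O(mS^{\alpha_h})$ steps.

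**Module V: loading the input.** In streaming mode, request each symbol and push it.

In prompted mode, the input is a rank-$d$ block whose tags are the token levels. To load a rank-$j$ block, visit its places in order using a counter, copy each sub-block to a rank-$(j-1)$ array, and load it recursively. A last tag greater than $j$ marks the final place. To load a symbol, push it.

Apart from the pushes, the $k$-th rank-$(d-1)$ block costs
$$O\Big(k+V_{d-1}+\sum_{j=1}^{d-1}\frac{V_{d-1}}{V_{j-1}}(B_j+V_{j-1})\Big)=O(k+\beta_kV_{d-1})=O(k),$$
where $B_j$ and $V_j$ are evaluated at $\beta_k$. Unless it is the last, this block has at least $k^{1-2^{1-d}}$ symbols. There are therefore $O(n^{1/(2-2^{1-d})})$ blocks, and their total cost is $O(n^{1+\alpha_h})$.

Finally, represent each tape by two stacks. Loading the input, returning the head and running the Turing machine use $O(N(n))$ operations on stacks of size $O(S(n))$. Since $N(n),S(n)\ge n$, the text has $O(N(n)S(n)^{\alpha_h})$ tokens. ∎

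#### A.2.3 Proof of Theorem 3.4

*Proof of (a).* Here $a_1(t)=t-1$ throughout the prompt. Take $P$ and $M$ from Section A.2.1. Give Alice all positions with $a_1<6M$, and give Bob the rest. This bisects $P$.

Use the protocol of Lemma A.5 with just these two zones. No position is $2$-inner. The only groups are the parts with $a_1\ge6M$ of the $1$-segments, and step 3 announces only the segments that have such a part. There are at most $T/(6M)$ of them, so the protocol uses $(T/n)(\log T)^{O(1)}$ bits. The reduction in Section A.2.1 shows that this is $\Omega(n)$. ∎

*Proof of (b).* The input has length $n=3k$, with $k$ even. It consists of $y\in\{0,1\}^k$, a shift $0\le s<k$ written as $1^s0^{k-s}$, and a mask $w\in\{0,1\}^k$. The answer is
$$\sum_{i\in\mathbb Z_k}w_i\,y_i\,y_{i+s}\bmod2.$$
A multitape machine computes this in linear time. Suppose a model solves it in $T$ tokens in streaming mode, and put $C=T^{1-2^{-d}}$.

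The model must request all of $y$, since both answers remain possible until it has done so. The positions and addresses of these bits depend only on $y$. For each $y$, Lemma A.4 gives a cut that bisects them. Let $J\subset\mathbb Z_k$ index Alice's bits.

There are $T^{O(1)}$ cuts. By Lemma A.5, $J$ is a union of $O(C)$ intervals. Hence one pair, consisting of a cut and a set $J$, is shared by a $2^{-\tilde O(C)}$ fraction of all $y$. Fix that pair.

Since $|J|=k/2$, averaging gives a shift $s$ for which $E=\{i\in J:i+s\notin J\}$ has at least $k/4$ elements. Publicly fix this $s$, and let $w$ be the indicator of $E$.

Give Alice the bits indexed by $J$ and Bob the others. They run the protocol of Lemma A.5, aborting if a bit arrives at a position whose owner does not hold it. At least a $2^{-\tilde O(C)}$ fraction of the inputs do not abort.

Each non-aborting transcript defines a rectangle on which $\sum_{i\in E}y_iy_{i+s}$ is constant modulo $2$. Condition on the bits outside $E\cup(E+s)$ and apply Lemma A.3. The rectangle has density at most $\gamma^{k/4}$. There are $2^{\tilde O(C)}$ transcripts, so
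$$2^{-\tilde O(C)}\le2^{\tilde O(C)}\gamma^{k/4}.$$
Thus $C=\tilde\Omega(n)$, and $T=\tilde\Omega(n^{1+\alpha_h})$. ∎
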